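# Learning RKHS Weightings Without Projection: A Sharp Spectral Rate for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An RKHS weighting averages a base predictor over its parameters, using a weight function taken from a reproducing kernel Hilbert space. The existing guarantee for learning it by Stochastic Functional Gradient Descent (SFGD) is governed by a constant $\kappa^2$, which for sign-valued base predictors is the trace of the kernel's covariance operator. We analyze SFGD without its projection step, for convex Lipschitz losses and in expectation. For base predictors bounded by 1, we show that after $T$ iterations the trace can be replaced by the sum of only the $\lceil\sqrt T\rceil$ largest eigenvalues. For every summable spectrum, this is the worst-case rate, up to constants, of unprojected SFGD with the usual sampling and the best non-random stepsizes. Changing the sampling distribution gives an optimization error of order $T^{-1/4}$, whose constant is the norm of the embedding of the RKHS in $L^1$. In terms of that norm, no model with $T$ terms does better in the worst case. For the Gaussian instantiation with sign predictors, $T=m^2$ iterations then reach the optimal error for $m$ examples in every dimension. For a fixed ratio of the two Gaussian scales, the projected algorithm can require a number of iterations exponential in the dimension.

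## 1. Introduction

Kernel methods keep the convexity of linear prediction while representing rich classes of functions, but their cost grows quickly with the amount of data. Random feature methods (Rahimi and Recht, 2009) lower this cost by sampling the parameters of a simple base predictor. The RKHS weightings of Dubé and Marchand (2023), hereafter DM, instead integrate the base predictor exactly against a weight function from an RKHS.

The main theorem of DM bounds the excess risk of SFGD, which adds one term to the weight function per iteration. Two constants appear in it. The constant $\theta$ is the size of the predictions that a weight function of unit norm can make. The constant $\kappa\ge\theta$ is the size of the stochastic gradients. In their Gaussian instantiation, $\kappa=1$ while $\theta$ is exponentially small in the dimension. The weight function must then have an exponentially large norm, and the guarantee needs exponentially many iterations. DM list this curse of dimensionality among the main limitations of the model.

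In this paper, we show that the dependence on $\kappa$ can be avoided. Gradient noise can be very large in the RKHS norm and yet have little effect on the predictions. A projection onto an RKHS ball reacts to this noise by shrinking the whole iterate, including the useful part. We therefore remove the projection, and measure part of the noise in the RKHS norm and the rest through its predictions.

For a convex $\rho$-Lipschitz loss and $m$ examples, the expected excess risk over the weight functions of norm at most $B$ is then at most
$$\frac{2\rho\theta B}{\sqrt m}+\frac{4\rho\kappa_TB}{\sqrt T}.$$
The new constant $\kappa_T$ never exceeds $\kappa$ under the sampling used by DM, and can be finite when $\kappa$ is not. For base predictors bounded by 1, we obtain three consequences.

1. The constant $\kappa_T^2$ is at most twice the sum of the $\lceil\sqrt T\rceil$ largest eigenvalues of the covariance operator. Every summable spectrum admits a matching lower bound for unprojected SFGD with non-random stepsizes and the same sampling.
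2. With importance sampling, the second term is at most $7\rho\Theta BT^{-1/4}$, where $\Theta$ is the norm of the embedding of the RKHS in $L^1$. This is worst-case optimal among all models with $T$ terms.
3. For the Gaussian instantiation, an explicit sampling distribution gives the bound $\rho\theta B(2m^{-1/2}+7T^{-1/4})$ for every dimension and bandwidth. For a fixed ratio of the two Gaussian scales, any method that stays in the ball of radius $B$ needs exponentially many terms on some problem.

Section 2 sets the notation and Section 3 reviews earlier results. We introduce and bound $\kappa_T$ in Section 4, and give the algorithm in Section 5. Section 6 contains the upper and lower bounds, and Section 7 their limitations. The longer proofs are in the appendices.

## 2. Basic notions

### 2.1 Machine learning

Let $\mathcal X$ be an instance space, $\mathcal Y\subseteq\mathbb R$ a label space and $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$ a loss. Given a distribution $\mathcal D$ and a sample $S=\{(x_i,y_i)\}_{i=1}^m$, the true and empirical risks of $f:\mathcal X\to\mathbb R$ are
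$$L_{\mathcal D}(f):=\mathbb E_{\mathcal D}\,\ell(f(x),y),\qquad L_S(f):=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i).$$
All maps are assumed measurable, and $v_+:=\max(v,0)$.

### 2.2 RKHS weightings of functions

An *instantiation* $(\mathcal W,K,p,\phi)$ consists of a parameter space, a kernel on it with separable RKHS $\mathcal H$, a probability distribution on it, and a base predictor $\phi:\mathcal W\times\mathcal X\to\mathbb R$. We write $K_w:=K(w,\cdot)$. Unmarked norms and scalar products are those of $\mathcal H$. A weight function $\alpha\in\mathcal H$ defines the predictor
$$\Lambda\alpha(x):=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]=\langle\alpha,\psi(x)\rangle,\qquad \psi(x)(u):=\mathbb E_{w\sim p}[K(u,w)\phi(w,x)].\tag{1}$$
We say that $\alpha$ *has $T$ terms* if $\alpha=\sum_{t=1}^Ta_tK_{w_t}$, in which case $\Lambda\alpha(x)=\sum_ta_t\psi(x)(w_t)$. The two constants of DM are
$$\theta:=\sup_x\|\psi(x)\|,\qquad \kappa^2:=\sup_x\mathbb E_{w\sim p}[K(w,w)\phi(w,x)^2].$$
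For $B>0$, the excess risk of $\alpha$ is
$$\mathcal E_B(\alpha):=L_{\mathcal D}(\Lambda\alpha)-\inf_{\|\beta\|\le B}L_{\mathcal D}(\Lambda\beta).$$

### 2.3 Assumptions

**Assumption 1 (A1).** For all $\alpha\in\mathcal H$ and $x\in\mathcal X$, the function $\alpha\,\phi(\cdot,x)$ is $p$-integrable and (1) holds with $\psi(x)\in\mathcal H$. Moreover, $0<\theta<\infty$.

**Assumption 2 (A2).** The sample $S$ consists of $m$ independent draws from $\mathcal D$.

**Assumption 3 (A3).** The loss is convex and $\rho$-Lipschitz in its first argument, and $L_{\mathcal D}(0)<\infty$. We denote by $\ell'$ a subgradient in that argument.

Apart from the trivial case $\theta=0$, these follow from the assumptions of DM. They require $\kappa<\infty$, which gives A1 by their Theorem 4, and a differentiable loss that depends only on the margin.

## 3. Previous work

The algorithm of DM uses stepsizes $1/(\lambda t)$, projects onto the ball of radius $B$, and returns the average iterate $\bar\alpha$. Their Theorem 11 states that
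$$\mathbb E\,\mathcal E_B(\bar\alpha)\le\frac{2\rho\theta B}{\sqrt m}+\lambda B^2+\frac{8\rho^2}{\lambda m}+\frac{(\rho\kappa+\lambda B)^2}{2\lambda T}(1+\log T).\tag{2}$$
Their Rademacher bound, combined with the textbook analysis of projected stochastic gradient descent with a constant stepsize (Shalev-Shwartz and Ben-David, 2014, Chapter 14), gives the better benchmark
$$\frac{2\rho\theta B}{\sqrt m}+\frac{\rho\kappa B}{\sqrt T}.\tag{3}$$
The model is also the subject of Dubé, Marchand and LeBlanc (2026). We did not have access to that text, so our comparisons and theorem numbers refer to DM.

The closest technique is that of Dai et al. (2014) for doubly stochastic gradients with random features. They compare the iterates with an auxiliary sequence in which the random feature has been averaged out, and bound the difference pointwise as a martingale. Lin and Rosasco (2018) refine their rates for the square loss. We borrow the auxiliary sequence, but average out only a chosen part of the noise. This choice is what produces the sharp spectral rate.

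Unconstrained methods are also known to escape a dependence on the dimension in private learning of generalized linear models (Jain and Thakurta, 2014; Song et al., 2021). Li et al. (2022) separate a leading subspace from its complement in a related analysis. In those works the noise is added for privacy and is isotropic. Finally, changing the sampling distribution is a standard device for random features (Bach, 2017).

## 4. The effective size of the gradient noise

### 4.1 Definition

We allow the parameters to be sampled from a distribution $q$ with density $d$ with respect to $p$. We require that each $\alpha\in\mathcal H$ vanish $p$-almost everywhere on $\{d=0\}$. With $\phi_q:=\phi/d$, we then have $\mathbb E_{w\sim q}[\alpha(w)\phi_q(w,x)]=\Lambda\alpha(x)$. The model itself does not depend on $q$.

A *splitting* is a decomposition
$$\phi_q(w,x)K_w=\xi(w,x)+r(w,x)$$
into $\mathcal H$-valued maps such that $\mathbb E_{w\sim q}\,\xi(w,x)=\psi(x)$ for all $x$. It follows that $\mathbb E_{w\sim q}\langle r(w,x),\beta\rangle=0$ for all $\beta\in\mathcal H$. We measure the first part in norm and the second through its predictions:
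$$a^2:=\sup_x\mathbb E_{w\sim q}\|\xi(w,x)\|^2,\qquad b^2:=\sup_{x,x'}\mathbb E_{w\sim q}\langle r(w,x),\psi(x')\rangle^2.$$
We then define
$$\kappa_T(q)^2:=\inf_{\text{splittings}}\big(a^2+\sqrt T\,b\big).\tag{4}$$

When $\kappa<\infty$, the choice $r=0$ gives $\kappa_T(p)\le\kappa$. The opposite choice $\xi(w,x)=\psi(x)$ corresponds to the argument of Dai et al. (2014). Since a variance is at most a second moment, it gives
$$\kappa_T(q)^2\le\theta^2+\sqrt T\,\nu\quad\text{if }|\phi|\le1,\qquad\text{where }\ \nu^2:=\sup_x\int_{d>0}\frac{\psi(x)(w)^2}{d(w)}\,p(\mathrm dw).\tag{5}$$

### 4.2 A spectral bound

The covariance operator $\Sigma$ on $\mathcal H$ is defined by $\langle\alpha,\Sigma\alpha\rangle=\mathbb E_p\,\alpha(w)^2$. When it is compact, let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues, padded with zeros if necessary, and set
$$M_T:=\sum_{j\le\lceil\sqrt T\rceil}\mu_j.$$
For comparison, $\kappa^2=\sum_j\mu_j$ whenever $|\phi|=1$.

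**Lemma 1** *Assume A1, $|\phi|\le1$ and $\Sigma$ compact. Then $\theta^2\le\mu_1$ and $\kappa_T(p)^2\le2M_T$.*

**Proof** For all $\beta\in\mathcal H$ we have $\langle\beta,\psi(x)\rangle^2\le\langle\beta,\Sigma\beta\rangle$, which gives the first claim.

Let $k=\lceil\sqrt T\rceil$. Let $P$ project onto the first $k-1$ eigenvectors (all of them if there are fewer), and let $Q=I-P$. Since $\|Q\Sigma Q\|\le\mu_k$, the same inequality gives $\|Q\psi(x)\|^2\le\mu_k$. Take
$$\xi(w,x):=\phi(w,x)PK_w+Q\psi(x).$$
The two summands are orthogonal and $\mathbb E_p\|PK_w\|^2=\sum_{j<k}\mu_j$, so $a^2\le M_T$.

With $\beta:=Q\psi(x')$, the variable $\langle r(w,x),\psi(x')\rangle$ equals $\phi(w,x)\beta(w)$ minus its mean. Its second moment is at most $\langle\beta,\Sigma\beta\rangle\le\mu_k^2$. Hence $\sqrt T\,b\le k\mu_k\le M_T$. ∎

### 4.3 Choosing the sampling distribution

Define
$$\Theta:=\sup_{\|\alpha\|\le1}\mathbb E_p|\alpha(w)|,\qquad\bar\theta^2:=\mathbb E_{u\sim p}\mathbb E_{w\sim p}|K(u,w)|.$$
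The constant $\Theta$ is the supremum of $\theta$ over all base predictors bounded by 1.

**Lemma 2** *Assume A1 and $|\phi|\le1$.*

*(a) If $\Theta<\infty$, there is a distribution $q$, depending only on $K$ and $p$, such that $\kappa_T(q)^2\le3\Theta^2\sqrt T$ for all $T\ge1$.*

*(b) If $\bar\theta<\infty$ and the density $d(w):=\bar\theta^{-2}\,\mathbb E_{u\sim p}|K(u,w)|$ is positive, the corresponding $q$ satisfies $\kappa_T(q)^2\le2\bar\theta^2\sqrt T$.*

**Proof** (a) We use Maurey's factorization theorem (Maurey, 1974; see Albiac and Kalton, 2006, Section 7.1), which says the following. Let $U$ be a bounded operator from a Banach space to $L^1(p)$ such that, for all finite families,
$$\mathbb E_p\Big(\sum_i|U\alpha_i|^2\Big)^{1/2}\le C\Big(\sum_i\|\alpha_i\|^2\Big)^{1/2}.$$
Then there is a probability density $d$ such that each $U\alpha$ vanishes almost everywhere on $\{d=0\}$ and $\int_{d>0}|U\alpha|^2d^{-1}\,\mathrm dp\le C^2\|\alpha\|^2$.

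Let $U$ be the embedding of $\mathcal H$ in $L^1(p)$. As in the proof of the little Grothendieck theorem, take independent standard Gaussians $G_i$ and write
$$\mathbb E_p\Big(\sum_i\alpha_i(w)^2\Big)^{1/2}=\sqrt{\tfrac\pi2}\;\mathbb E_G\mathbb E_p\Big|\sum_iG_i\alpha_i(w)\Big|\le\sqrt{\tfrac\pi2}\;\Theta\Big(\sum_i\|\alpha_i\|^2\Big)^{1/2}.$$
The resulting density satisfies $\nu\le\sqrt{\pi/2}\,\Theta\theta$. We conclude with (5) and $\theta\le\Theta$.

(b) We have $|\psi(x)(w)|\le\bar\theta^2d(w)$. This gives $\nu\le\bar\theta^2$ and $\|\psi(x)\|^2=\mathbb E_p[\phi(w,x)\psi(x)(w)]\le\bar\theta^2$. Now apply (5). ∎

### 4.4 Examples of instantiations

*Instantiation 1* of DM has $\mathcal W=\mathcal X=\mathbb R^n$, $K(u,w)=\exp(-\|u-w\|_2^2/2\gamma^2)$, $p=\mathcal N(0,\sigma^2I)$ and $\phi(w,x)=\operatorname{sign}(w\cdot x)$. Here $\kappa=1$. Set
$$\tau:=\frac{\sigma^2}{\sigma^2+\gamma^2}.$$
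The next lemma bounds $\kappa_T$ in terms of $\theta$ itself. (The calculation is in Appendix B.)

**Lemma 3** *For Instantiation 1, $\theta^2=\frac2\pi\arcsin(\tau)\,(1+2\sigma^2/\gamma^2)^{-n/2}$. The distribution $q=\mathcal N\big(0,\frac{\sigma^2}{1+\tau}I\big)$ satisfies $\kappa_T(q)^2\le3\theta^2\sqrt T$ for all $n,\sigma,\gamma$ and $T\ge1$.*

*Instantiation 2* of DM uses decision stumps on $n$ variables and also has $\kappa=1$. Lemma 2(b) applies with $\bar\theta^2=n^{-1}(1+2\sigma^2/\gamma^2)^{-1/2}$, which is their upper bound on $\theta^2$.

Finally, take $\mathcal W=\mathbb N$, a distribution $p$ of full support, $|\phi|=1$, and $K(u,w)=\mathbb 1[u=w]\,w^{-c}/p(w)$ with $0<c<1$. Then $\mu_j=j^{-c}$, so $\kappa=\infty$, whereas $\kappa_T(p)/\sqrt T=O(T^{-(1+c)/4})$.

## 5. Learning the model

Algorithm 1 is SFGD with no projection and a free choice of $q$. The stepsizes and averaging weights are those of Lacoste-Julien, Schmidt and Bach (2012), and serve only to avoid a logarithm.

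> **Algorithm 1** Unprojected SFGD
>
> **input** instantiation, distribution $q$, $\lambda>0$, number of iterations $T$, sample $S$, batch size $|s|$
>
> $\alpha_0\leftarrow0$
>
> **for** $t=1,\dots,T$ **do**
> - Draw $s_t\sim\mathcal U(S)^{|s|}$ and $w_t\sim q$ independently
> - $\zeta_t\leftarrow\frac1{|s|}\sum_{(x,y)\in s_t}\ell'(\Lambda\alpha_{t-1}(x),y)\,\phi_q(w_t,x)$
> - $\eta_t\leftarrow\frac{2}{\lambda(t+1)}$
> - $\alpha_t\leftarrow(1-\lambda\eta_t)\alpha_{t-1}-\eta_t\zeta_tK_{w_t}$
>
> **output** $\bar\alpha:=\frac{2}{(T+1)(T+2)}\sum_{t=0}^T(t+1)\alpha_t$

The output has $T$ terms. As for the algorithm of DM, training takes $O(|s|T^2)$ evaluations of $\psi(x)(w)$.

## 6. Theoretical guarantees

### 6.1 Bounding the generalization error without a norm constraint

Since the iterates do not stay in a fixed ball, we use a penalized form of the Rademacher bound. The argument is standard, and its contraction step is that of Meir and Zhang (2003).

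**Lemma 4** *Assume A1, A2, A3. For all $\lambda>0$,*
$$\mathbb E\sup_{h\in\mathcal H}\Big[L_{\mathcal D}(\Lambda h)-L_S(\Lambda h)-\frac\lambda2\|h\|^2\Big]\le\frac{2\rho^2\theta^2}{\lambda m}.$$

**Proof** Let $\omega_i$ be independent uniform signs. By symmetrization, the left-hand side is at most
$$2\,\mathbb E\sup_h\Big[\frac1m\sum_i\omega_i\ell(\Lambda h(x_i),y_i)-\frac\lambda4\|h\|^2\Big].$$
For any function $A$ and a single sign $\omega$, we have
$$\begin{aligned}\mathbb E_\omega\sup_h\big[A(h)+\omega\,\ell(\Lambda h(x),y)\big]&\le\tfrac12\sup_{h,h'}\big[A(h)+A(h')+\rho|\Lambda h(x)-\Lambda h'(x)|\big]\\&=\mathbb E_\omega\sup_h\big[A(h)+\omega\rho\Lambda h(x)\big].\end{aligned}$$
Apply this to each sign in turn, and put $v:=\frac\rho m\sum_i\omega_i\psi(x_i)$. The bound becomes
$$2\,\mathbb E\sup_h\Big[\langle h,v\rangle-\frac\lambda4\|h\|^2\Big]=\frac{2\,\mathbb E\|v\|^2}\lambda\le\frac{2\rho^2\theta^2}{\lambda m}.\qquad∎$$

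### 6.2 Convergence of the unprojected descent

The following is our main result. (The proof is in Appendix A.)

**Theorem 5** *Assume A1, A2, A3, and write $\kappa_T=\kappa_T(q)$. For all $m,T,|s|\ge1$, $\lambda>0$ and $\alpha\in\mathcal H$, the output of Algorithm 1 satisfies*
$$\mathbb E\,L_{\mathcal D}(\Lambda\bar\alpha)\le L_{\mathcal D}(\Lambda\alpha)+\frac\lambda2\|\alpha\|^2+\frac{2\rho^2\theta^2}{\lambda m}+\frac{8\rho^2\kappa_T^2}{\lambda T}.\tag{6}$$
*The expectation is over the sample, the batches and the parameters. If $\kappa_T<\infty$ and $\lambda=\frac{2\rho}B\sqrt{\theta^2/m+4\kappa_T^2/T}$, then*
$$\mathbb E\,\mathcal E_B(\bar\alpha)\le\frac{2\rho\theta B}{\sqrt m}+\frac{4\rho\kappa_TB}{\sqrt T}.\tag{7}$$

Any upper bound on $\kappa_T$ may be used in its place, in both $\lambda$ and (7). Lemmas 1 to 3 therefore give the following.

**Corollary 6** *Assume A1, A2, A3. With $\lambda$ tuned in this way, $\mathbb E\,\mathcal E_B(\bar\alpha)\le2\rho\theta B/\sqrt m+\rho B\,\Delta_T$ in each of these cases:*

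| Condition | Sampling distribution | $\Delta_T$ |
|---|---|---|
| $\kappa<\infty$ | $p$ | $4\kappa/\sqrt T$ |
| $\lvert\phi\rvert\le1$, $\Sigma$ compact | $p$ | $6\sqrt{M_T/T}$ |
| $\lvert\phi\rvert\le1$, $\Theta<\infty$ | that of Lemma 2(a) | $7\Theta T^{-1/4}$ |
| Instantiation 1 | that of Lemma 3 | $7\theta T^{-1/4}$ |

**Remark.** With the stepsizes $1/(\lambda t)$ and the uniform average used by DM, inequality (6) holds with $6+2\log(T+1)$ in place of 8 (see Appendix A). Up to a logarithm, the spectral rate thus only requires deleting their projection step and retuning $\lambda$.

### 6.3 Optimality of the rates

Call a pair $(\mathcal D,\ell)$ a *margin problem* if the labels are $\pm1$ and $\ell(z,y)$ is a nonnegative, convex, differentiable, $\rho$-Lipschitz function of $yz$. Such problems satisfy the assumptions of DM on the data and the loss. (The three results of this section are proved in Appendix A.)

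We first show that no other schedule improves on $M_T$. A *linear SFGD method* draws $s_t$ and $w_t\sim p$ as in Algorithm 1. It computes $\zeta_t$ with $\alpha_{t-1}$ replaced by any element of $\mathcal H$ determined by $S$ and the earlier draws. It outputs
$$\hat\alpha=-\sum_{t=1}^Tc_t\zeta_tK_{w_t},$$
where the real numbers $c_t$ are non-random. This covers all non-random choices of stepsizes, regularization, momentum and averaging, without projection.

**Theorem 7** *Let $\mu_1\ge\mu_2\ge\cdots\ge0$ be summable, with $\mu_1>0$. Let $\rho,B>0$ and $T\ge1$. There is an instantiation with this spectrum and $|\phi|\le1$, and a margin problem, on which every linear SFGD method with $T$ iterations satisfies*
$$\mathbb E\,\mathcal E_B(\hat\alpha)\ge\frac{\rho B}{250}\sqrt{\frac{M_T}T}.$$
*This holds for all sample and batch sizes, even if the $c_t$ are tuned to the problem.*

The rate $\Theta T^{-1/4}$ is optimal in a stronger sense, since the next bound places no restriction on the algorithm.

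**Theorem 8** *Let $\Theta,\rho,B>0$ and $T\ge1$. There is a finite instantiation with $|\phi|\le1$, with this value of $\Theta$ and with $\theta=\Theta$, and a margin problem, on which every weight function with $T$ terms satisfies*
$$\mathcal E_B(\alpha)\ge\frac{\rho\Theta B}{13\,T^{1/4}}.$$

The dependence on $m$ is optimal by the classical two-point argument.

**Lemma 9** *Assume A1. For all $\rho,B,m$ and every learning algorithm, there is a margin problem on which the expected excess risk is at least $\rho\theta B/(13\sqrt m)$.*

Fix a summable spectrum, and take the worst case over instantiations with $|\phi|\le1$ and over problems satisfying A2 and A3. The excess risk of the best linear SFGD method is then, up to universal constants,
$$\rho B\left(\sqrt{\frac{\mu_1}m}+\sqrt{\frac{\mu_1+\dots+\mu_{\lceil\sqrt T\rceil}}T}\right).$$
For the first term of the lower bound, apply Lemma 9 to the kernel in the proof of Theorem 7 with $\phi(w,x)=w_1$, for which $\theta^2=\mu_1$.

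If $\Theta$ is fixed instead of the spectrum, the minimax excess risk over all algorithms that output $T$ terms is of order $\rho\Theta B(m^{-1/2}+T^{-1/4})$. Algorithm 1 attains both rates.

### 6.4 Comparison with the projected algorithm

With $q=p$, the optimization term of (7) is never more than four times that of (3), and it has no logarithm, unlike (2). The gain is largest when $\theta\ll\kappa$.

Take Instantiation 1 with $\sigma=\gamma$, so that $\kappa^2/\theta^2=3^{1+n/2}$. To certify an excess risk of order $\rho\theta B/\sqrt m$, bound (3) needs $T$ of order $3^{n/2}m$. Corollary 6 gives $9\rho\theta B/\sqrt m$ with $T=m^2$, whatever the dimension.

A better analysis of the projected algorithm cannot remove the exponential factor, and neither can a better choice of its parameters $w_t$. (The proof is in Appendix B.)

**Theorem 10** *Consider Instantiation 1 and let $J=\lfloor(n-1)/2\rfloor$. Every weight function with $T$ terms satisfies*
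$$\sup_x|\Lambda\alpha(x)|\le\sqrt T\,(1-\tau^2)^{J/2}\,\theta\,\|\alpha\|.\tag{8}$$
*Consequently, for all $\rho,B>0$, there is a margin problem on which every $\alpha$ with $T$ terms and $\mathcal E_B(\alpha)\le\rho\theta B/3$ satisfies*
$$T\,\|\alpha\|^2\ge\tfrac14B^2(1-\tau^2)^{-J}.$$

For $\sigma=\gamma$, any method whose output lies in the ball of radius $B$ therefore needs at least $\frac14(4/3)^J$ terms to reach excess risk $\rho\theta B/3$ on this problem. This includes the algorithm of DM. Algorithm 1 reaches the same level in expectation with $m$ and $T$ equal to absolute constants.

The theorem also explains the form of our proof. A short and accurate model may be forced to have an exponentially large norm, so generalization has to be established without using the norm of the output.

## 7. Future and limitations

**Large $T$ for a fixed kernel.** If $|\phi|=1$ and $\kappa<\infty$, then $M_T\to\kappa^2$. The improvement over (3) concerns the dependence on the instantiation, and does not change the limiting exponent in $T$ for a fixed kernel of finite trace. Theorem 7 shows that linear SFGD methods cannot change that exponent in the worst case.

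**Scope of the lower bounds.** Theorem 7 does not cover line search, projection, or a refit of all the coefficients. All our lower bounds use a slightly smoothed hinge loss. Losses with a moderate smoothness constant may allow faster rates.

**Finding the sampling distribution.** Lemma 2(a) is not constructive. Lemmas 2(b) and 3 give explicit choices that cover both instantiations of DM. The integrals $\psi(x)(w)$ must still be computable.

**Type of guarantee.** Our upper bounds hold in expectation, and we report no experiments.

## 8. Conclusion

For convex Lipschitz losses and bounded base predictors, the convergence of unprojected SFGD is governed by the $\lceil\sqrt T\rceil$ leading eigenvalues of the kernel's covariance operator. This description is worst-case sharp for every summable spectrum. With importance sampling, the same algorithm is minimax optimal in terms of $\Theta$. For the Gaussian instantiation, the number of iterations needed for a given accuracy relative to $\rho\theta B$ no longer depends on the dimension.

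## Appendix A. Proofs

### Proof of Theorem 5

Fix a splitting with $a,b<\infty$. If there is none, (6) is trivial. Let $N=T+1$, and run one extra iteration for the purpose of the analysis. Put $C_t=t(t+1)/2$, so that $\eta_t=t/(\lambda C_t)$ and $1-\lambda\eta_t=C_{t-1}/C_t$.

Write $\zeta_tK_{w_t}=g_t+e_t$, where
$$g_t:=\frac1{|s|}\sum_{(x,y)\in s_t}\ell'(\Lambda\alpha_{t-1}(x),y)\,\xi(w_t,x)$$
and $e_t$ is defined in the same way with $r$ in place of $\xi$. By induction, $\alpha_t=h_t+n_t$, where $h_0=n_0=0$ and
$$h_t:=-\frac1{\lambda C_t}\sum_{i\le t}i\,g_i,\qquad n_t:=-\frac1{\lambda C_t}\sum_{i\le t}i\,e_i.$$
Thus $\bar\alpha=\bar h+\bar n$, where $\bar h:=C_N^{-1}\sum_{t=1}^Nt\,h_{t-1}$ and $\bar n$ is defined likewise.

**Step 1: the predictions of $n_t$ are small.** Fix $S$ and $x'$. Given the earlier iterations and $s_t$, the subgradients at iteration $t$ are fixed numbers in $[-\rho,\rho]$. Hence $\langle e_t,\psi(x')\rangle$ has conditional mean zero and conditional second moment at most $\rho^2b^2$. Martingale differences are orthogonal, so for $t\ge1$,
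$$\mathbb E\big[\Lambda n_t(x')^2\mid S\big]\le\frac{\rho^2b^2}{\lambda^2C_t^2}\sum_{i\le t}i^2=\frac{\rho^2b^2}{\lambda^2}\cdot\frac{2(2t+1)}{3t(t+1)}\le\frac{2\rho^2b^2}{\lambda^2(t+1)}.$$
Together with $n_0=0$, this gives, for all $t\ge1$ and all $x'$,
$$\mathbb E\big[|\Lambda n_{t-1}(x')|\mid S\big]\le\delta_t:=\frac{\rho b}\lambda\sqrt{\frac2t}.\tag{9}$$
By Jensen's inequality,
$$\bar\delta:=\frac1{C_N}\sum_{t=1}^Nt\,\delta_t\le\frac{\rho b}\lambda\sqrt{\frac{2N}{C_N}}\le\frac{2\rho b}{\lambda\sqrt T}.\tag{10}$$

**Step 2: the sequence $h_t$ has small regret.** Let $f_t(h):=\langle g_t,h\rangle+\frac\lambda2\|h\|^2$ and $\Phi_t:=\sum_{i\le t}i\,f_i$. Completing the square gives $\Phi_t(h)=\Phi_t(h_t)+\frac{\lambda C_t}2\|h-h_t\|^2$. Therefore
$$t\,f_t(h_{t-1})=\Phi_t(h_t)-\Phi_{t-1}(h_{t-1})+\frac{\lambda C_t}2\|h_t-h_{t-1}\|^2.$$
We have $h_t-h_{t-1}=-\eta_t(g_t+\lambda h_{t-1})$ and $\lambda C_t\eta_t^2/2\le1/\lambda$.

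Moreover, $\mathbb E\|g_t\|^2\le\rho^2a^2$, and $-\lambda h_{t-1}$ is either zero or a fixed convex combination of the earlier $g_i$. Thus $\mathbb E\|g_t+\lambda h_{t-1}\|^2\le4\rho^2a^2$. Summing over $t$ and using $\Phi_N(h_N)\le\Phi_N(\alpha)$, we get
$$\frac1{C_N}\sum_{t=1}^Nt\,\mathbb E[f_t(h_{t-1})-f_t(\alpha)]\le\frac{4N\rho^2a^2}{\lambda C_N}\le\frac{8\rho^2a^2}{\lambda T}.\tag{11}$$

**Step 3: a subgradient at $\alpha_{t-1}$ is almost a subgradient at $h_{t-1}$.** For an example $(x,y)$, let $z=\Lambda\alpha_{t-1}(x)$, $z'=\Lambda h_{t-1}(x)$ and $z^*=\Lambda\alpha(x)$. By A3,
$$\ell(z',y)-\ell(z^*,y)\le\rho|z-z'|+\ell'(z,y)(z-z^*)\le\ell'(z,y)(z'-z^*)+2\rho|z-z'|.\tag{12}$$
Given $S$ and the earlier iterations, the mean of $g_t$ is $\frac1m\sum_i\ell'(\Lambda\alpha_{t-1}(x_i),y_i)\psi(x_i)$.

Define $F_S(h):=L_S(\Lambda h)+\frac\lambda2\|h\|^2$. Averaging (12) over the sample and applying (9) to each $x_i$ gives
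$$\mathbb E[F_S(h_{t-1})-F_S(\alpha)]\le\mathbb E[f_t(h_{t-1})-f_t(\alpha)]+2\rho\delta_t.$$
By (11) and the convexity of $F_S$,
$$\mathbb E\,F_S(\bar h)\le L_{\mathcal D}(\Lambda\alpha)+\frac\lambda2\|\alpha\|^2+\frac{8\rho^2a^2}{\lambda T}+2\rho\bar\delta.$$

**Step 4: generalization.** Lemma 4 gives
$$\mathbb E\,L_{\mathcal D}(\Lambda\bar h)\le\mathbb E\,F_S(\bar h)+\frac{2\rho^2\theta^2}{\lambda m}.$$
Applying (9) to an independent test instance gives $\mathbb E\,L_{\mathcal D}(\Lambda\bar\alpha)\le\mathbb E\,L_{\mathcal D}(\Lambda\bar h)+\rho\bar\delta$. Finally, by (10),
$$\frac{8\rho^2a^2}{\lambda T}+3\rho\bar\delta\le\frac{8\rho^2(a^2+\sqrt T\,b)}{\lambda T}.$$
The algorithm does not depend on the splitting, so we may take the infimum over splittings. This proves (6).

For $\|\alpha\|\le B$ and the stated $\lambda$, the last three terms of (6) add up to at most $2\rho B\sqrt{\theta^2/m+4\kappa_T^2/T}$. This proves (7). ∎

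For the remark of Section 6.2, replace the weights $t$ by 1, so that $C_t=t$. Then (9) holds with $\delta_1=0$ and $\delta_t=\rho b/(\lambda\sqrt{t-1})$, and the final bound in (10) is unchanged. The final bound in (11) becomes $2\rho^2a^2(1+\log N)/(\lambda N)$. Steps 3 and 4 are the same.

### The loss used in the lower bounds

By scaling the loss, we may assume $\rho=1$. Each proof below chooses some $\varepsilon>0$ and bounds from below the excess risk measured with the hinge loss $(\varepsilon-yz)_+$.

The actual loss replaces $(\varepsilon-v)_+$ by $(\varepsilon+\iota-v)^2/(4\iota)$ on $[\varepsilon-\iota,\varepsilon+\iota]$, where $0<\iota<\varepsilon$. It is convex, differentiable and 1-Lipschitz, and has derivative $-1$ at 0. It exceeds the hinge loss by an amount between 0 and $\iota/4$. Our hinge bounds hold for every $\iota$ and are strictly larger than the stated bounds, so it suffices to take $\iota$ small.

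We will also use the following identity for a uniformly random label:
$$\mathbb E_y(\varepsilon-yz)_+=\varepsilon+\tfrac12(|z|-\varepsilon)_+.\tag{13}$$

### Proof of Theorem 7

**The problem.** Let $p$ be the law of independent uniform signs $w=(w_0,w_1,\dots)$, and let $K(u,w)=\sum_{j\ge1}\mu_ju_jw_j$. The nonzero functions $w\mapsto\sqrt{\mu_j}\,w_j$ form an orthonormal basis of $\mathcal H$ and are eigenvectors of $\Sigma$ with eigenvalues $\mu_j$. Set
$$M=M_T,\qquad k=7\lceil\sqrt T\rceil,\qquad\varepsilon=\frac B{28}\sqrt{\frac MT},\qquad\delta=\frac\varepsilon{B\sqrt{\mu_1}}.$$
Note that $k\le14\sqrt T$, and that $\delta\le1$ because $M\le T\mu_1$. The instances are $0,1,\dots,k+1$:

| Instance $j$ | $\phi(w,j)$ | Probability | Label |
|---|---|---|---|
| $0$ | $w_0$ | $1/2$ | $+1$ |
| $1$ | $\delta w_1$ | $1/4$ | $+1$ |
| $2,\dots,k+1$ | $w_j$ | $1/(4k)$ each | uniform |

Every weight function predicts 0 on instance 0. The function $w\mapsto B\sqrt{\mu_1}\,w_1$ has norm $B$, and predicts $\varepsilon$ on instance 1 and 0 elsewhere. By (13), the expected excess hinge risk of $f=\Lambda\hat\alpha$ is at least
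$$E:=\frac14\,\mathbb E(\varepsilon-f(1))_++\frac1{8k}\sum_{j=2}^{k+1}\mathbb E(|f(j)|-\varepsilon)_+.$$
We show that $E\ge\varepsilon/8=B\sqrt{M/T}/224$, which proves the theorem.

**Drift and noise.** Let $w_{tj}$ be coordinate $j$ of the $t$-th sampled parameter, and let $\pi_{tj}$ be the fraction of the batch $s_t$ made of instance $j$. The mean of $\pi_{tj}$ is the probability of instance $j$.

We can write $\zeta_t=\sum_jv_{tj}w_{tj}$, where the $v_{tj}$ are determined before the $t$-th parameter is drawn. They satisfy $|v_{t0}|=\pi_{t0}$, $|v_{t1}|\le\delta\pi_{t1}$, and $|v_{tj}|\le\pi_{tj}$ for $j\ge2$. For $j\ge1$, define
$$Z_j:=\sum_tc_t\zeta_tw_{tj}=D_j+Y_j,\qquad D_j:=\sum_tc_tv_{tj},\qquad Y_j:=\sum_tc_tw_{tj}\sum_{i\ne j}v_{ti}w_{ti}.$$
Then $f(1)=-\delta\mu_1Z_1$, and $f(j)=-\mu_jZ_j$ for $j\ge2$.

Let $\Gamma^2:=\sum_tc_t^2$. Since $\sum_t|c_t|\le\sqrt T\,\Gamma$, we have
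$$\mathbb E|D_1|\le\frac{\delta\sqrt T\,\Gamma}4,\qquad\mathbb E|D_j|\le\frac{\sqrt T\,\Gamma}{4k}\le\frac\Gamma{28}\quad(j\ge2).\tag{14}$$

The $t$-th summand of $Y_j$ is conditionally symmetric and bounded by $|c_t|$. Its second moment is at least $c_t^2\,\mathbb E\pi_{t0}^2\ge c_t^2/4$. Hence $\mathbb EY_j=0$ and $\mathbb EY_j^2\ge\Gamma^2/4$.

Adding the $t$-th summand increases the fourth moment of the partial sum by at most $6c_t^2\sum_{i<t}c_i^2+c_t^4$, so $\mathbb EY_j^4\le3\Gamma^4$. For $\Gamma>0$, Hölder's inequality gives
$$\mathbb E|Y_j|\ge\frac{(\mathbb EY_j^2)^{3/2}}{(\mathbb EY_j^4)^{1/2}}\ge\frac\Gamma{8\sqrt3}\ge\frac\Gamma{14}.\tag{15}$$

Let $\Gamma_0:=2B^2/(\varepsilon\sqrt T)$. There are three cases.

**Case 1: $\Gamma\le\Gamma_0$.** By (14) and $\delta^2\mu_1=\varepsilon^2/B^2$, we have $\mathbb Ef(1)\le\delta^2\mu_1\sqrt T\,\Gamma_0/4=\varepsilon/2$. The first term of $E$ is then at least $\varepsilon/8$.

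**Case 2: $\Gamma>\Gamma_0$ and $\mu_1\le M/2$.** Here $\sum_{j=2}^{k+1}\mu_j\ge M/2$. By (14) and (15), $\mathbb E|Z_j|\ge\Gamma/28$ for $j\ge2$. The second term of $E$ is therefore at least
$$\frac18\Big(\frac{M\Gamma_0}{56k}-\varepsilon\Big)\ge\frac18\Big(\frac{2B^2M}{784\,\varepsilon T}-\varepsilon\Big)=\frac\varepsilon8.$$

**Case 3: $\Gamma>\Gamma_0$ and $\mu_1>M/2$.** Here $\delta\sqrt T\le\sqrt2/28$, so $\mathbb E|D_1|\le\Gamma/56$. Since $Y_1$ is centered, (15) gives $\mathbb E(Y_1)_+\ge\Gamma/28$. Thus
$$\mathbb E(\varepsilon-f(1))_+\ge\delta\mu_1\,\mathbb E(Z_1)_+\ge\frac{\delta\mu_1\Gamma_0}{56}=\frac B{28}\sqrt{\frac{\mu_1}T}\ge\frac\varepsilon2.$$
The first term of $E$ is again at least $\varepsilon/8$. ∎

### Proof of Theorem 8

Let $N=2T$, $\mu=\Theta^2$, $\mu_0=\mu/(10\sqrt T)$ and $\varepsilon=B\sqrt{\mu_0}$. Let $p$ be uniform on $\{1,\dots,N\}$, and let
$$K(u,w)=\mu\,(N\,\mathbb 1[u=w]-1)+\mu_0.$$
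The integral operator of $K$ has eigenvalue $\mu_0$ on the constants and $\mu$ on their orthogonal complement. Hence
$$\|\alpha\|^2=\frac{(\mathbb E_p\alpha)^2}{\mu_0}+\frac{\operatorname{Var}_p(\alpha)}\mu.$$
It follows that $\mathbb E_p|\alpha|\le\sqrt\mu\,\|\alpha\|$, with equality for sign vectors of mean zero. The embedding norm is thus the prescribed $\Theta$.

Let $\mathcal X=\{*\}\cup\{-1,1\}^N$, with $\phi(w,*)=1$ and $\phi(w,x)=x_w$. The sign vectors of mean zero show that $\theta=\Theta$. With probability $1/2$, the example is $(*,+1)$. Otherwise, it is a uniform sign vector with an independent uniform label.

The constant weight function $\varepsilon$ has norm $B$. It predicts $\varepsilon$ on $*$ and a value in $[-\varepsilon,\varepsilon]$ elsewhere. By (13), the excess hinge risk of any $\alpha$ is at least
$$\tfrac12(\varepsilon-\Lambda\alpha(*))_++\tfrac14\,\mathbb E_x(|\Lambda\alpha(x)|-\varepsilon)_+,\tag{16}$$
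where $x$ is a uniform sign vector.

Now let $\alpha=\sum_ua_uK_u$ with at most $T$ nonzero coefficients, and let $A=\sum_ua_u$. Then $\alpha(w)=\mu(Na_w-A)+\mu_0A$, so $\Lambda\alpha(*)=\mu_0A$. Since $\sum_ua_u^2\ge A^2/T$,
$$\mathbb E_p\alpha^2\ge\mu^2\Big(N\sum_ua_u^2-A^2\Big)\ge\mu^2A^2.$$
The prediction $\Lambda\alpha(x)=N^{-1}\sum_w\alpha(w)x_w$ is a Rademacher sum with second moment $\mathbb E_p\alpha^2/N$. Its fourth moment is at most three times the square of this. As in (15), we get $\mathbb E_x|\Lambda\alpha(x)|\ge\mu|A|/\sqrt{6T}$.

If $\mu_0A\le\varepsilon/2$, the first term of (16) is at least $\varepsilon/4$. Otherwise $\mathbb E_x|\Lambda\alpha(x)|\ge5\varepsilon/\sqrt6\ge2\varepsilon$, and the second term is at least $\varepsilon/4$. Finally, $\varepsilon/4=\Theta B/(4\sqrt{10}\,T^{1/4})$ and $4\sqrt{10}<13$. ∎

### Proof of Lemma 9

Choose $x$ with $\|\psi(x)\|>12\theta/13$. Set $\varepsilon=B\|\psi(x)\|$ and $u=1/(4\sqrt m)$. Under $\mathcal D_\pm$, the instance is always $x$ and the label has mean $\pm u$.

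Under $\mathcal D_\pm$, the hinge risk has minimum $(1-u)\varepsilon$, attained by the prediction $\pm\varepsilon$. A weight function of norm $B$ makes this prediction. A prediction that is zero or has the wrong sign has risk at least $\varepsilon$.

The Kullback–Leibler divergence between the two laws of the sample is
$$mu\log\frac{1+u}{1-u}\le\frac{8mu^2}3=\frac16.$$
By Pinsker's inequality, their total variation distance is less than $1/3$. Under one of them, the algorithm therefore fails to give the correct sign with probability at least $1/3$. Its expected excess hinge risk is then at least $u\varepsilon/3>\theta B/(13\sqrt m)$. ∎

## Appendix B. Calculus

### Proof of Lemma 3

A Gaussian integral (Lemma 21 of DM) gives $\bar\theta^2=(1+2\sigma^2/\gamma^2)^{-n/2}$. Let $(u,w)$ have the law $\bar\theta^{-2}K(u,w)\,p(\mathrm du)\,p(\mathrm dw)$. The pairs $(u_i,w_i)$ are independent centered Gaussian vectors with precision matrix
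$$\begin{pmatrix}\sigma^{-2}+\gamma^{-2}&-\gamma^{-2}\\-\gamma^{-2}&\sigma^{-2}+\gamma^{-2}\end{pmatrix}.$$
Their correlation is $\tau$ and their variances are $\sigma^2/(1+\tau)$. The marginal law of $w$ is thus $q$, its density with respect to $p$ is $d(w)=\bar\theta^{-2}\,\mathbb E_{u\sim p}K(u,w)$, and
$$\psi(x)(w)=\bar\theta^2\,d(w)\,\mathbb E[\phi(u,x)\mid w].$$

We take $\operatorname{sign}(0)=0$, so only $x\ne0$ matters. By Sheppard's formula, the product of the signs of two centered jointly Gaussian variables with correlation $c$ has mean $\frac2\pi\arcsin c$. Hence
$$\|\psi(x)\|^2=\bar\theta^2\,\mathbb E[\phi(u,x)\phi(w,x)]=\tfrac2\pi\,\bar\theta^2\arcsin\tau.$$
This is the stated value of $\theta^2$, and it is at least $\frac2\pi\tau\bar\theta^2$.

Let $u'$ be a copy of $u$ that is conditionally independent of $u$ given $w$. Then $u\cdot x$ and $u'\cdot x$ are jointly Gaussian with correlation $\tau^2$, so
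$$\int\frac{\psi(x)(w)^2}{d(w)}\,p(\mathrm dw)=\bar\theta^4\,\mathbb E[\phi(u,x)\phi(u',x)]=\tfrac2\pi\,\bar\theta^4\arcsin(\tau^2)\le\tau^2\bar\theta^4.$$
Therefore $\nu\le\frac\pi2\theta^2$. Inequality (5) gives $\kappa_T(q)^2\le(1+\frac\pi2\sqrt T)\,\theta^2\le3\theta^2\sqrt T$. ∎

### Proof of Theorem 10

We represent elements of $\mathcal H$ as matrices, in such a way that each $K_w$ has rank one while $\psi(x)$ has a small operator norm. The change of variables below is the standard one that produces two-mode squeezed states in quantum optics. Rank arguments of this kind are used for sums of coherent states by Cottier and Chabaud (2026) and Reardon-Smith (2026).

**The Fock space.** Let $\mathcal F$ be the Hilbert space of entire functions on $\mathbb C^n$ with orthonormal basis $z^k/\sqrt{k!}$, indexed by multi-indices $k$. Its reproducing kernel is $\exp(z\cdot\bar v)$, so unitary changes of variables are isometries of $\mathcal F$.

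With $v=w/\gamma$, the map $K_w\mapsto\exp(z\cdot v-\|v\|_2^2/2)$ preserves scalar products. It extends to an isometry $\alpha\mapsto F_\alpha$ of $\mathcal H$ into $\mathcal F$. By the reproducing property,
$$F_\alpha(z)=e^{\|z\|_2^2/2}\,\alpha(\gamma z)\qquad\text{for real }z.$$

**The image of $\psi(x)$.** Fix $x\ne0$, and rotate the coordinates so that $x$ lies on the first axis. Write $z=(z',z'')$, where $z''$ consists of the last $2J$ coordinates.

In each of these $2J$ coordinates, the integral defining $\psi(x)(w)$ contributes a factor proportional to $\exp\big(-w_i^2/(2\sigma^2+2\gamma^2)\big)$. With $f(z'):=F_{\psi(x)}(z',0)$, we obtain
$$F_{\psi(x)}(z)=f(z')\exp\Big(\frac\tau2\sum_{l=1}^{2J}(z''_l)^2\Big).$$
This holds for real $z$, and hence on $\mathbb C^n$ by analyticity.

Make the unitary change of variables
$$U_j=\frac{z''_{2j-1}+\mathrm i\,z''_{2j}}{\sqrt2},\qquad V_j=\frac{z''_{2j-1}-\mathrm i\,z''_{2j}}{\sqrt2},\qquad j=1,\dots,J.$$
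Summing over multi-indices $k$ of length $J$, we have
$$F_{\psi(x)}=f(z')\,e^{\tau\,U\cdot V}=\sum_k\tau^{|k|}\Big(f(z')\frac{U^k}{\sqrt{k!}}\Big)\frac{V^k}{\sqrt{k!}}.\tag{17}$$

**The matrices.** Arrange the coefficients of $F_\alpha$ in the normalized monomials as a matrix $A_\alpha$. Its rows are indexed by the monomials in $(z',U)$ and its columns by the monomials in $V$. The scalar product of $\mathcal H$ becomes the Hilbert–Schmidt scalar product.

By (17), the columns of $A_{\psi(x)}$ are orthogonal, with norms $\|f\|_{\mathcal F}\,\tau^{|k|}$. Its operator norm is therefore $\|f\|_{\mathcal F}$, and
$$\theta^2=\|\psi(x)\|^2=\|f\|_{\mathcal F}^2\,(1-\tau^2)^{-J}.$$

Each $F_{K_w}$ is a multiple of the exponential of a linear form, so it is a function of $(z',U)$ times a function of $V$. Thus $A_{K_w}$ has rank one. If $\alpha$ has $T$ terms, then $A_\alpha$ has rank at most $T$, and its nuclear norm is at most $\sqrt T\,\|\alpha\|$. By the duality of the nuclear and operator norms,
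$$|\Lambda\alpha(x)|\le\sqrt T\,\|\alpha\|\,\|f\|_{\mathcal F}=\sqrt T\,(1-\tau^2)^{J/2}\,\theta\,\|\alpha\|.$$
This proves (8).

**The margin problem.** Let $\mathcal D$ be the point mass at $(x,+1)$, and use the smoothed hinge loss of Appendix A with $\rho=1$ and $\varepsilon=\theta B$. The weight function $B\psi(x)/\theta$ has norm $B$ and risk $\iota/4$. For small $\iota$, the condition $\mathcal E_B(\alpha)\le\theta B/3$ forces $\Lambda\alpha(x)\ge\theta B/2$. The second claim then follows from (8). ∎
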